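# A continuum of optimal regret rates for stochastic contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions of the horizon can be the optimal regret rate of a policy class in stochastic contextual bandits, when constants may depend on the environment. In supervised classification the corresponding list is finite. Under bandit feedback it is a continuum. For $\alpha>0$, the function $T^\alpha(\log T)^\gamma$ is the optimal rate of some class exactly when it equals $T$, or when $\alpha=1/2$ and $0\le\gamma\le1/2$.

The upper end of this window comes from a master algorithm that compares countably many base algorithms at equal internal times. It shows that any class with a sublinear rate has rate $\sqrt{T\log T}$.

Halfspaces in dimension nine attain this upper end. It follows that the logarithm in the classical $\sqrt{dT\log(T/d)}$ bound for classes of VC dimension $d$ cannot be removed.

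## 1 Introduction

A stochastic contextual bandit problem unfolds in rounds of three steps.

1. A context is drawn from an unknown distribution and shown to the learner.
2. The learner picks one of $K$ actions.
3. The learner collects the reward of that action and sees no other.

The learner is judged by its regret against a policy class $\Pi$. In an application the environment stays fixed while the horizon $T$ grows, so it is natural to let the constant in a regret bound depend on the environment. Bousquet et al. (2021) call such rates *universal*, and ask which of them can be optimal for a class. We take up this question for regret under bandit feedback.

There are two obstacles. The first is the *selection challenge*. A class can have a good universal rate and no uniform guarantee. The learner must then choose among infinitely many algorithms, most of which fail in the environment at hand. To obtain an exact rate, this choice may cost only a constant factor. The second is the *verification challenge*. After a promising reward, the learner cannot ask to see that context again. It can confirm its guess only on related contexts, and the cost of doing so depends on more than the VC dimension.

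Earlier work falls into two groups. The first studies universal rates. Bousquet et al. (2021) find three rates in realizable classification. Hanneke and Moran (2026) find four in agnostic classification, where every VC class has excess risk $o(n^{-1/2})$. Hanneke, Shaeiri and Zhang (2025) study the learning curves of multiclass classifiers trained from bandit feedback. Blanchard et al. (2023) study when sublinear regret is possible in contextual bandits. Kleinberg and Slivkins (2010) prove a gap between nearly logarithmic and square-root rates for Lipschitz bandits.

The second group studies worst-case regret. With two actions and VC dimension $d$, Beygelzimer et al. (2011) obtain $O(\sqrt{dT\log(T/d)})$. The standard lower bound is $\sqrt{dT}$, which is the true order under full information. To our knowledge, this gap has remained open. Li et al. (2019) prove that a factor $\sqrt{\log T}$ is needed for linear rewards, but their contexts are not identically distributed.

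In this article, we address the selection challenge with the idea of Bibaut, Chambaz and van der Laan (2020): explore at a vanishing rate, and compare base algorithms at the same internal time after adding a rate offset. Their theorem concerns finitely many algorithms, each obeying its own regret bound. We compare fresh copies instead. This accommodates countably many algorithms, of which only one need be good. We then quantify the verification challenge, with matching upper and lower bounds for a family of classes whose rates fill the range from $\sqrt{T\log\log T}$ to $\sqrt{T\log T}$.

Section 2 gives the setting, section 3 the master algorithm, and section 4 the results. Section 5 describes the base algorithms and section 6 the hard classes. Proofs are in the appendices.

## 2 Problem setting

### 2.1 Data and algorithms

Contexts lie in a Polish space $\mathcal X$, and the actions are $0,\dots,K-1$. An environment is a law for $(X,Y(0),\dots,Y(K-1))$ with rewards in $[0,1]$. We write $P$ for the law of $X$. Rounds are independent draws from the environment. In round $t$ the learner sees $X_t$, plays $A_t$ and observes $Y_t=Y_t(A_t)$.

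Algorithms may be randomized, are universally measurable, and may play any action. We write $\log x=\ln\max(x,e)$.

### 2.2 Policies and regret

A policy is a Borel map $\pi$ from contexts to actions, with value $V(\pi)=E[Y(\pi(X))]$. Let $V_\Pi=\sup_{\pi\in\Pi}V(\pi)$, and let $V_0$ be the maximal value over all policies. Define
$$\mathrm{Reg}_\Pi(\mathcal A,T)=TV_\Pi-E\sum_{t\le T}Y_t,\qquad \mathrm{Reg}_0(\mathcal A,T)=TV_0-E\sum_{t\le T}Y_t .$$
The second quantity is nonnegative and nondecreasing in $T$. We use the usual measurability condition throughout.

**Assumption 1.** The class has the form $\Pi=\{\pi_\theta:\theta\in\Theta\}$, with $\Theta$ Polish and $(\theta,x)\mapsto\pi_\theta(x)$ Borel.

Fix a countable algebra that generates the Borel sets of $\mathcal X$. A *reference policy* is one whose level sets belong to this algebra. There are countably many, and for every $P$ they approximate every policy in $P$-probability.

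### 2.3 Achievable rates and optimal rates

**Definition 1.** A positive function $r$ is *achievable* for $\Pi$ if a single algorithm has $\mathrm{Reg}_\Pi(\mathcal A,T)\le Cr(T)$ for all $T$ in every environment, with $C$ depending on the environment. It is the *optimal rate* of $\Pi$ if it is achievable and no $r'$ with $\liminf r'(T)/r(T)=0$ is achievable.

**Remark 1.** A lower bound in this sense needs one environment that is hard at infinitely many horizons. A minimax lower bound may change the environment with the horizon.

## 3 Algorithm description

The master $\mathcal M$ takes countably many base algorithms and a nondecreasing target $\psi\ge1$ with $\psi(n)=o(n)$. It forms a list $\mathcal A_1,\mathcal A_2,\dots$ that contains every reference policy and contains every base algorithm infinitely often. The first entry is a reference policy.

Position $j$ stands for the claim that $\mathrm{Reg}_0(\mathcal A_j,n)\le j\psi(n)$ for all $n$. The master follows the first claim that no comparison at equal internal time has refuted. The internal times used are far smaller than the global time. This suffices because a false claim is already false at some fixed $n$.

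Put $m_k=\lfloor k^{1/3}\rfloor$, $u_k=m_{\lceil k/2\rceil}$ and $\epsilon_k=u_k^{-1/4}$.

**Algorithm 1.** For each epoch $k=1,2,\dots$, of length $2^k$:

1. *Explore.* Run $m_k$ fresh copies of each of $\mathcal A_1,\dots,\mathcal A_{m_k}$, for $m_k$ rounds each.
2. *Estimate.* For $j,n\le u_k$, let $\hat v(j,n)$ be the average reward over the first $n$ rounds of all exploration copies of $\mathcal A_j$ so far that ran at least $n$ rounds.
3. *Compare.* Let $\hat j$ be the least $j\le u_k$ such that
$$\hat v(j,n)+\frac{j\psi(n)}n+2\epsilon_k\ge\hat v(i,n)\quad\text{for all }i,n\le u_k.$$
The index $j=u_k$ always qualifies. Among the reference policies with index $i\le u_k$, let $\hat\rho$ maximize $\hat v(i,1)$, and call the maximum $\hat V$.
4. *Exploit.* Run a fresh copy of $\mathcal A_{\hat j}$. If the running sum of $\hat V-\epsilon_k-Y_t$ over this step exceeds $2^k/\hat j$, play $\hat\rho$ for the rest of the epoch.

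Following the first unrefuted claim is identification by enumeration (Gold, 1967). Comparisons at lagged internal times also appear in noisy optimization (Cauwet et al., 2016).

## 4 Regret guarantees and optimal rates

**Theorem 1 (Regret of the master).** In every environment, $\mathrm{Reg}_0(\mathcal M,T)=o(T)$. If some base algorithm has $\mathrm{Reg}_0(\mathcal A,n)=O(\psi(n))$ in that environment, then
$$\mathrm{Reg}_0(\mathcal M,T)=O\Big(\log^2T+\sum_{k:\,2^k\le2T}\psi(2^k)\Big).$$

With the base algorithms of section 5, this excludes two ranges of rates.

**Theorem 2 (Excluded rates).** Let $\Pi$ be any policy class.

(a) If some $r$ with $\liminf r(T)/T=0$ is achievable, then so is $\sqrt{T\log T}$.

(b) If some $r$ with $\liminf r(T)/\sqrt T=0$ is achievable, then so is $\log^2T$.

Our main theorem populates the window that remains.

**Theorem 3 (A continuum of rates).** Let $K=2$.

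(a) Threshold policies on $\mathbb R$ have optimal rate $\sqrt T$.

(b) Let $\varphi\ge1$ be nondecreasing, with $\varphi(T^2)=O(\varphi(T))$ and $\log\log T\le\varphi(T)\le\log T$ for large $T$. There is a class $\Pi_\varphi$, of VC dimension bounded by an absolute constant, whose optimal rate is $\sqrt{T\varphi(T)}$.

(c) Halfspace policies on $\mathbb R^d$, for any $d\ge9$, have optimal rate $\sqrt{T\log T}$.

In each case the minimax regret has the same order.

**Corollary 1.** Let $\alpha>0$ and $\gamma\in\mathbb R$. Then $T^\alpha(\log T)^\gamma$ is the optimal rate of some policy class if and only if
$$(\alpha,\gamma)=(1,0)\qquad\text{or}\qquad\alpha=\tfrac12,\quad 0\le\gamma\le\tfrac12 .$$

**Corollary 2.** There are absolute constants $c,C>0$ with the following property. For $d\ge10$ and $T\ge Cd$, some two-action class of VC dimension at most $d$ has minimax regret at least $c\sqrt{dT\log(T/d)}$.

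**Remark 2.** Theorem 5 of Beygelzimer et al. (2011) gives regret $O(\sqrt{T(d\ln(eT/d)+\ln(2/\delta))})$ with probability $1-\delta$ for every such class. Corollary 2 shows that its dependence on $d$ and $T$ is tight.

### 4.1 Comments on the result: bandit feedback versus full information

With full information, the theorem of Hanneke and Moran (2026) places all the classes of Theorem 3 in a single category, with excess risk $o(n^{-1/2})$. Bandit feedback separates them into continuum many.

Theorem 2(a) assumes nothing about the VC dimension, so it also covers classes whose minimax regret is linear. It meets Theorem 3(c) exactly because the master loses only a constant factor. Thus $\sqrt{T\log T}$ is the slowest sublinear optimal rate.

## 5 Regret bounds for the base algorithms

For an action $a$, let $\Pi_a$ be the binary class $\{\mathbf 1(\pi(\cdot)=a):\pi\in\Pi\}$.

An *infinite Littlestone tree* for a binary class is an infinite binary tree with a context at each node and the labels 0 and 1 on its outgoing edges. The labelled contexts along every finite path from the root must be realized by a member of the class. An *infinite VCL tree* is defined likewise, except that a node at depth $j$ carries $j+1$ contexts and has one child for each of their labellings.

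**Fact 1** (Bousquet et al., 2021, sections 3 and 5.1). Suppose a binary class satisfies Assumption 1 and has no infinite VCL tree. Then a universally measurable rule maps each finite labelled sequence to an integer $\tau$ and a function $g:\mathcal X^\tau\to\{0,1\}^\tau$, with the following property. Along any infinite sequence whose finite prefixes are all realizable, the output is eventually constant, and this final output satisfies
$$g(x_{t+1},\dots,x_{t+\tau})\ne(y_{t+1},\dots,y_{t+\tau})\quad\text{for all large }t.$$
If the class has no infinite Littlestone tree, one can take $\tau=1$.

Our base algorithms are indexed by an integer $b$ and a reference policy $\rho$. A *batch* consists of $b$ contexts. For each $a$, we label them by $\mathbf 1(\rho(x)=a)$ and apply the rule for $\Pi_a$, obtaining $(\tau_a,g_a)$. The use of batches and of relabelled data follows Bousquet et al. (2021) and Hanneke and Moran (2026).

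**Exp4 bases.** A batch *allows* an assignment of actions to a list of contexts if two conditions hold for every $a$. First, $\tau_a\le b$. Second, on every ordered $\tau_a$-tuple of distinct positions, the indicators of action $a$ differ from the pattern given by $g_a$. An assignment is *admissible* if at least half of the batches allow it.

For horizon $n$, put $N=\lceil\sqrt{n\log n}\rceil$. Play arbitrarily while observing $\lceil\sqrt n\rceil$ batches and further contexts $x_1,\dots,x_{2N-1}$. Each admissible assignment $y$ on $x_1,\dots,x_N$ defines an expert. Given $x$, the expert draws uniformly an admissible assignment on $(x_1,\dots,x_{2N-1},x)$ that extends $y$, and recommends its last action. If there is none, it recommends 0. Run Exp4 (Auer et al., 2002) on these experts, and remove the dependence on $n$ by doubling.

**Voting bases.** These apply when $\tau=1$. In each round, cut the past contexts into batches. Each batch votes for the least $a$ with $g_a(X_t)=0$, or for 0 if there is none. Play an action with the most votes.

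**Lemma 1.** Suppose that $V_\Pi=V_0$.

(a) If no $\Pi_a$ has an infinite VCL tree, some Exp4 base has $\mathrm{Reg}_0=O(\sqrt{n\log n})$.

(b) If no $\Pi_a$ has an infinite Littlestone tree, some voting base has $\mathrm{Reg}_0=O(1)$.

## 6 Hard policy classes

Let $(\Theta,\nu)$ be a probability space. Let $G$ be a finite set of contexts, each associated with a measurable subset of $\Theta$, which we denote by the same letter. In the environment $\mathcal E_\theta$, contexts are uniform on $G$ and action 0 pays $1/2$. Action 1 pays a Bernoulli reward, with mean $2/3$ if $\theta\in x$ and $1/3$ otherwise.

**Lemma 2 (Cost of verification).** Let $q$ exceed an absolute constant, $q^{5/2}\le|G|\le q^3$, and $1/q\le\kappa\le(\log q)^{-4}$. Suppose that

- $\nu(x)\le1/q$ for all $x$, and $\nu(x\cap x')\le\kappa/q$ for $x\ne x'$;
- almost every $\theta$ lies in at least $|G|/(3q)$ contexts.

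Then for $q^2\le m\le q^2\log^2q$, the $\nu$-average of $\mathrm{Reg}_0(\mathcal A,m)$ is at least
$$c\min\{q\log(1/\kappa),\,m/q\}$$
for every algorithm $\mathcal A$, where $c>0$ is absolute.

We tune the overlap $\kappa$ with random words. Put
$$M_q=\big\lfloor\min\{e^{5\varphi(q)},q^{1/4}\}\big\rfloor,$$
so that $\log M_q\asymp\varphi(q)$. A *symbol* is a pair in $[M_q]\times[q]$. A word $x\in[q]^{M_q}$ contains the $M_q$ symbols $(i,x_i)$.

**Lemma 3.** For all $q\ge q_0$ there is a list $G_q$ of $q^3$ words such that:

(i) any $s\le q^{1/4}$ of them together contain more than $sM_q-8s$ symbols, and in particular two words share fewer than 16;

(ii) every symbol lies in at least $q^2/3$ words.

**The class $\Pi_\varphi$.** Build an infinite rooted tree. A node at depth $j$ has parameter $q=q_0+j$. It carries its own copy of $G_q$ as contexts, and has one child per symbol, ordered from left to right. Policies are indexed by infinite branches $\theta$. At a context $x$ of node $v$, the policy $\pi_\theta$ plays 1 if either

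- $\theta$ passes to the right of $v$, or
- $\theta$ passes through $v$ and continues to a child contained in $x$.

Otherwise it plays 0.

The nesting lets one environment be hard at infinitely many horizons. The left-right convention and property (i) keep the class from being any harder than intended.

## 7 Discussion

Corollary 1 settles which rates $T^\alpha(\log T)^\gamma$ with $\alpha>0$ can be optimal, and shows that no finite list can describe contextual bandits. Corollary 2 settles the worst-case order for VC classes.

We have not determined which rates occur strictly between $\sqrt T$ and $\sqrt{T\log\log T}$, nor the rate of halfspaces in dimensions 2 to 8. We also give no formula that locates an arbitrary class within the window. The algorithms are not meant to be computationally efficient.

## Broader Impact

This work is theoretical. Its constants can be very large, so it does not certify the behavior of a deployed system at a given horizon.

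## A Proof of Theorem 1

Let $v(j,n)$ be the expected average reward of $\mathcal A_j$ over its first $n$ rounds. The list contains the reference policies, so $\sup_iv(i,n)=V_0$ for every $n$. Hence claim $j$ is true if and only if
$$v(j,n)+j\psi(n)/n\ge v(i,n)\quad\text{for all }i,n.\tag{1}$$

Let $\Omega_k$ be the event that all estimates of epoch $k$ are accurate to within $\epsilon_k$. Each estimate averages at least $ku_k/2$ independent variables in $[0,1]$. Hoeffding's inequality gives
$$\Pr(\Omega_k^c)\le2u_k^2e^{-k\sqrt{u_k}}=O(4^{-k}).$$
These failures cost $O(1)$ in total. Exploration takes at most $k$ rounds in epoch $k$, so it costs $O(\log^2T)$.

On $\Omega_k$, every true claim with $j\le u_k$ passes step 3. A false claim violates (1) by a fixed margin at a fixed pair $(i,n)$. It therefore fails on $\Omega_k$ for all large $k$.

**Case 1: some claim is true.** This holds whenever a base algorithm has regret $O(\psi)$, because that algorithm appears at arbitrarily large positions. Let $j$ be the first true claim. For large $k$, we have $\hat j=j$ and $\hat V-\epsilon_k\le V_0$ on $\Omega_k$.

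A switch to $\hat\rho$ then requires the running sum of $V_0-Y_t$ to exceed $2^k/j$. This sum is a nondecreasing process with final mean at most $j\psi(2^k)$, plus a martingale with increments bounded by 1. By the inequalities of Markov and Kolmogorov, a switch has probability at most
$$\big(2j^2\psi(2^k)+4j^2\big)/2^k.$$
Step 4 therefore costs $O(j^2\psi(2^k))$. Summing over epochs gives the stated bound, which is $o(T)$.

**Case 2: every claim is false.** For every $J$, we have $\hat j>J$ on $\Omega_k$ for all large $k$. On $\Omega_k$ we also have $V(\hat\rho)\ge\hat V-\epsilon_k\ge V_0-o(1)$. By the switching rule, step 4 has regret at most
$$2^k(V_0-\hat V+\epsilon_k)+2^k/\hat j+1=o(2^k).$$
The total is $o(T)$. ∎

## B Proof of Lemma 1

The proof rests on two lemmas. In both we assume $V_\Pi=V_0$.

**Lemma 4.** There is a policy $\pi^*$ of value $V_0$ such that, almost surely, every finite set of sampled contexts is labelled by some member of $\Pi$ as it is by $\pi^*$.

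*Proof.* Take $\pi_n\in\Pi$ with $V(\pi_n)\to V_0$. Pass to a subsequence along which each $\mathbf 1(\pi_n=a)$ converges weakly in $L^2(P)$ to some $f_a$. The $f_a$ define a randomized policy of value $V_0$, so almost everywhere they charge only optimal actions. Let $\pi^*(x)$ be the least $a$ with $f_a(x)>0$.

Then $\chi_n=\mathbf 1(\pi_n=\pi^*)$ converges weakly to a function $\chi$ that is positive almost everywhere. Testing against product functions shows that $\chi_n^{\otimes m}\to\chi^{\otimes m}$ weakly in $L^2(P^m)$. Thus $\chi^{\otimes m}$ integrates to zero over the set where all $\chi_n^{\otimes m}$ vanish. That set is therefore null. ∎

Call a batch *sound* if, for every $a$, we have $\tau_a\le b$ and $g_a$ differs from the pattern of $\mathbf 1(\pi^*=a)$ on $P^{\tau_a}$-almost every tuple.

**Lemma 5.** Under either hypothesis of Lemma 1, there is a pair $(b,\rho)$ for which a batch is sound with probability at least $3/4$.

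*Proof.* First label an infinite sample by $\pi^*$. By Lemma 4, Fact 1 applies almost surely. If the output at some time matches $\pi^*$ on a set of positive measure, it almost surely matches on infinitely many later tuples. So the final output matches only on a null set.

Consequently, for large $b$, a batch labelled by $\pi^*$ is sound with probability at least $7/8$. Choose $\rho$ with $bP(\rho\ne\pi^*)\le1/8$. ∎

*Proof of Lemma 1.* Use this pair $(b,\rho)$. Among $m$ batches, a strict majority is sound except with probability at most $e^{-m/8}$. A sound batch almost surely votes for $\pi^*(X_t)$. Summing over rounds proves (b).

For (a), Sauer's lemma shows that a batch allows at most $(2N+1)^{bK}$ assignments on any list of at most $2N$ contexts. By double counting, at most $L=2(2N+1)^{bK}$ assignments are admissible.

Condition on batches with a sound majority. The assignment of $\pi^*$ is then almost surely admissible. Consider the expert given by its restriction to $x_1,\dots,x_N$.

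Admissibility is invariant under permutations of the $2N$ contexts. Under a random permutation, an assignment with $e$ errors has them all in the second half with probability at most $2^{-e}$. So among admissible assignments that are correct on the first half, the largest number of errors has mean at most $\log_2L+2$. By symmetry within the second half, the expert differs from $\pi^*$ at a fresh context with probability at most $(\log_2L+2)/N$.

Exp4 has expected regret $O(\sqrt{nK\log L})$ against $L$ experts. The total regret is at most
$$b\lceil\sqrt n\rceil+2N+ne^{-\sqrt n/8}+\frac{n(\log_2L+2)}N+O\big(\sqrt{nK\log L}\big)=O\big(\sqrt{n\log n}\big).\qquad∎$$

## C Proofs of the lemmas of section 6

*Proof of Lemma 2.* Put $h=\lfloor\frac1{20}\log_2(1/\kappa)\rfloor$ and $n_0=\lfloor qh/400\rfloor$. A *probe* is a round in which action 1 is played. A *hit* for $\theta$ is a probe with $\theta\in X_t$. We show that the first $n_0$ probes usually contain fewer than $h$ hits.

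**Step 1: change of measure.** Let $I_t(\theta)$ indicate that round $t$ is among the first $n_0$ probes and among the first $h$ hits for $\theta$. Let $E_\circ$ denote expectation when action 1 has mean $1/3$ everywhere. Define
$$L_t(\theta)=\prod_{s\le t}\big(2^{2Y_s-1}\big)^{I_s(\theta)},\qquad Q_t(x)=q\int_xL_t\,d\nu .$$
Both are at most $2^h$, and $Q_0\le1$.

If $I_t(\theta)=1$, every earlier hit has $I_s(\theta)=1$. On this event $L_{t-1}(\theta)$ is the likelihood ratio of the history through action $A_t$. Hence
$$\int E_\theta\sum_tI_t(\theta)\,d\nu=E_\circ\sum_t\int I_tL_{t-1}\,d\nu\le\frac{n_0}q\,E_\circ\max_{t,x}Q_t(x).\tag{2}$$

**Step 2: no context becomes promising.** Fix $x$ and put $a_t=q\int_xI_tL_{t-1}\,d\nu$. Then $Q_t(x)-Q_{t-1}(x)=\xi_ta_t$, where on probes $\xi_t\in\{1,-\frac12\}$ is conditionally centered under $E_\circ$.

We have $\sum_ta_t\le h2^h$, and $a_t\le2^h\kappa$ when $X_t\ne x$. Therefore
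$$\sum_{t:X_t\ne x}a_t^2\le h4^h\kappa\le\kappa^{1/2}\le(\log q)^{-2}.$$
By the maximal Azuma–Hoeffding inequality, the partial sums of the increments with $X_t\ne x$ stay in $[-\frac12,\frac12]$, except with probability $2\exp(-\frac29\log^2q)$. We take a union bound over $x\in G$. In addition, the probability that some context occurs six times is at most $m^6/|G|^5\le q^{-1/2}\log^{12}q$.

Outside these events, $Q_t(x)$ grows by at most 1 on each stretch of rounds without $x$. It at most doubles at each of the at most five occurrences of $x$. Hence it never exceeds 95. Since $Q_t\le2^h\le q^{1/20}$ always holds, $E_\circ\max Q_t(x)\le100$ for large $q$.

**Step 3: counting wrong actions.** Draw $\theta$ from $\nu$. The right side of (2) is at most $h/4$. So with probability at least $3/4$, the first $n_0$ probes contain fewer than $h$ hits. By a Chernoff bound, with probability at least $3/4$ there are at least $m/(6q)$ rounds with $\theta\in X_t$.

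Suppose both events occur. If there are at least $n_0$ probes, then at least $n_0-h$ of them are wrong actions. Otherwise action 0 is wrongly played at least $m/(6q)-h$ times. Each wrong action costs $1/6$, which gives the bound. ∎

*Proof of Lemma 3.* Draw the words independently and uniformly. Expose the $sM_q$ letters of $s$ given words one at a time. Each repeats an earlier symbol with probability at most $s/q$. The probability of at least $8s$ repeats is at most
$$\binom{sM_q}{8s}(s/q)^{8s}\le(M_qs/q)^{8s}\le q^{-4s}.$$
There are at most $q^{3s}$ choices of words, so (i) fails with probability at most $1/(q-1)$. Property (ii) fails with probability $o(1)$, by a Chernoff bound. ∎

## D Proofs of Theorem 2, the lower bounds and the corollaries

We first turn hard problems at separate horizons into a single environment, in the manner of Antos and Lugosi (1998).

Fix an action $a$, and consider rewards that depend on the action only through the label $\mathbf 1(A_t=a)$. Suppose we are given a nonempty collection of *states*, each a finite set of contexts with a labelling realized by $\Pi_a$. An *$m$-test of hardness $\lambda$* at a state is a distribution on a finite set $G$ of contexts outside the state, together with a family of reward laws on $G$, such that:

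- every algorithm has $\mathrm{Reg}_0(\mathcal A,m)\ge\lambda$ under one of the laws;
- for each law, some state extends the given one and labels all of $G$ optimally.

**Lemma 6.** Suppose every state has an $m$-test of hardness $\lambda(m)$ for all large $m$. Suppose also that $\liminf_T\lambda(\lfloor cT\rfloor)/\lambda(T)>0$ for every $c>0$. Then no $r$ with $\liminf r/\lambda=0$ is achievable.

*Proof.* Fix an algorithm and an initial state, and put $s_1=1$. At stage $k$, choose $T_k\ge k$ so that $m_k=\lfloor s_kT_k/2\rfloor$ admits a test and $\lambda(m_k)\ge kr(T_k)$. Put
$$s_{k+1}=\min\{s_k/2,\,1/(2T_k)\},$$
and give this test probability $s_k-s_{k+1}$ in the environment.

With probability at least $1/2$, none of the first $T_k$ rounds comes from a later test. Given this, at least $m_k$ of them come from test $k$ with probability at least $1/2$.

Conditionally on both events, the learner's behavior on the first $m_k$ rounds of test $k$ is a randomized algorithm for that test. It does not depend on our later choices. Choose a reward law that is hard for it, and move to the corresponding state.

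Every state is realized and $s_k\to0$, so the resulting environment has $V_\Pi=V_0$. Its regret at $T_k$ is at least $kr(T_k)/4$ for every $k$. ∎

*Proof of Theorem 2.* Suppose $\Pi_a$ has an infinite VCL tree, and take its finite paths as states. Descend to a node with at least $2m$ contexts and make them equally likely. Draw their labels uniformly, and pay 1 for the correct label and 0 otherwise. Each round shows a new context with probability at least $1/2$, so this test has hardness $m/4$.

Suppose $\Pi_a$ has an infinite Littlestone tree, and again take paths as states. Use the single next context, with mean rewards $1/2$ and $1/2\pm m^{-1/2}/4$. The standard two-armed lower bound gives hardness $c\sqrt m$.

In both cases the test contexts are new, because all their labellings extend the path. By Lemma 6, the hypothesis of (a) excludes infinite VCL trees, and that of (b) excludes infinite Littlestone trees.

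For (a), run the master on the Exp4 bases with $\psi(n)=\sqrt{n\log n}$. For (b), run it on the voting bases with $\psi=1$. If $V_\Pi=V_0$, Lemma 1 and Theorem 1 give the rate. If $V_\Pi<V_0$, then $\mathrm{Reg}_\Pi=o(T)-T(V_0-V_\Pi)$ is bounded above. ∎

*Lower bounds in Theorem 3.* Thresholds have an infinite Littlestone tree, which gives (a).

For (b), associate a state with each node of the tree. It consists of the contexts of the node's proper ancestors, labelled as by any branch through the node. Given a large $m$, descend to a node with $q=\lfloor\sqrt{m/\varphi(m)}\rfloor$. Lemma 2 applies with $\nu$ uniform on its children and $\kappa=16/M_q$. Since $\log(1/\kappa)\asymp\varphi(q)\asymp\varphi(m)$, the hardness is $c\sqrt{m\varphi(m)}$. Now apply Lemma 6.

For (c), consider slabs
$$\{\theta\in\mathbb R^3:u\le\ell(\theta)\le u'\},\qquad\ell(\theta)=\theta_3-\sigma_1\theta_1-\sigma_2\theta_2 .$$
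Membership means $(\ell(\theta)-u)(u'-\ell(\theta))\ge0$. This polynomial equals $\langle x,\zeta(\theta)\rangle-\theta_3^2$, where $\zeta$ lists the other nine monomials of degree at most two, and $x\in\mathbb R^9$ encodes the slab. So slabs are contexts in $\mathbb R^9$, and each $\theta$ is a halfspace policy. For $d>9$, pad with zeros.

Let $\nu$ be uniform on $[0,1]^3$ and put $p=\lceil q^{3/4}\rceil$. Take the $3qp^2$ slabs with
$$\sigma_1,\sigma_2\in\{0,\tfrac1p,\dots,\tfrac{p-1}p\},\qquad[u,u']=[\tfrac iq,\tfrac{i+1}q],\quad-2q\le i<q.$$
Each has measure at most $1/q$, and almost every $\theta$ lies in exactly $p^2$ of them. Distinct parallel slabs meet in a null set.

If two slabs differ in $\sigma_1$, say, then on their intersection $\theta_1$ lies in an interval of length $2p/q$ once $\theta_2$ is given. The intersection therefore has measure at most $2p/q^2$. Lemma 2 applies with $\kappa=4q^{-1/4}$ and $q=\lfloor\sqrt{m/\log m}\rfloor$, and gives hardness $c\sqrt{m\log m}$.

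A state is a finite set of slabs with a labelling shared by all $\theta$ in some cube. Shrink that cube until its side is less than $u'-u$ for every slab in the state, and rescale the construction into it. The resulting slabs are thinner, hence new. Almost every $\theta$ has a smaller cube around it on which their labels are constant. Lemma 6 now applies.

In all three cases, a single test also gives the minimax lower bound. ∎

*Proof of Corollary 1.* Theorem 3 supplies $\gamma=0$ and, with $\varphi=(\log T)^{2\gamma}$, every $\gamma\in(0,1/2]$. The class of all policies on $\mathbb N$ has an infinite VCL tree, so its optimal rate is $T$. Theorem 2, together with the fact that $T$ is always achievable, excludes all other pairs. ∎

*Proof of Corollary 2.* Take $d'=\lfloor d/10\rfloor$ disjoint copies of $\mathbb R^9$, with a separate halfspace on each. The VC dimension is $10d'$. Give the copies equal probability. On each, place the slab test for $m=\lfloor T/d'\rfloor$, with independent parameters.

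Each copy receives at least $m$ rounds with probability at least $1/2$. The other copies carry no information about its parameter. By Lemma 2, the average regret is at least $cd'\sqrt{m\log m}/2$. ∎

## E Proof of the upper bounds in Theorem 3

Halfspaces have finite VC dimension and hence no infinite VCL tree. The proof of Theorem 2(a) and Remark 2 thus cover part (c).

For (a) and (b) we use epochs of doubling length $n$, and treat the contexts of earlier epochs as unlabelled data. We may assume that $n$ is large. All bounds below are uniform over environments and hold for every initial part of an epoch, so they can be summed.

### E.1 Regularizing over sets of policies

Let $F$ be a set of $N$ two-action policies. Let $W$ be the set of distributions on $F$ that give each policy mass at least $1/(Nn)$.

We apply the Tsallis regularizer (Audibert and Bubeck, 2009) to the masses of subsets of $F$. Tuning its exponent to obtain a smaller logarithm is a known device; see Eldowa et al. (2023).

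**Lemma 7.** Take a finite indexed family of nonempty sets $z\subseteq F$, with parameters $c_z>0$ and $\beta_z\in(0,1/2]$. Suppose that for each $x$ there is a partition $\mathcal P(x)$ of $F$ into members of the family, on each of which the action at $x$ is constant. Let $p_w(z,x)$ be the $w$-mass of all policies that play the same action as $z$ at $x$. Then an algorithm has regret against $F$ at most
$$1+\max_{w\in W}\sum_z\frac{c_z}{\beta_z}w(z)^{1-\beta_z}+n\sup_{w\in W}E\sum_{z\in\mathcal P(X)}\frac{w(z)^{1+\beta_z}}{c_z\,p_w(z,X)} .$$

*Proof.* Run follow-the-regularized-leader on $W$ with importance-weighted estimates $\hat\ell_t$ of the losses $1-Y_t$. Use the regularizer
$$R(w)=\sum_zR_z(w(z)),\qquad R_z(y)=-c_zy^{1-\beta_z}/\beta_z.$$
The standard bound (Lattimore and Szepesvári, 2020, Theorem 28.5) is the range of $R$ plus
$$\sum_t\big[\langle\hat\ell_t,w_t-w_{t+1}\rangle-D_R(w_{t+1},w_t)\big],$$
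where $D$ denotes Bregman divergence. Restricting the comparator to $W$ costs at most 1.

We can write $\hat\ell_t=\sum_{z\in\mathcal P(X_t)}g_z\mathbf 1_z$. Here $g_z\ge0$, and the conditional mean of $g_z^2$ is at most $1/p_{w_t}(z,X_t)$. Since $R_z''$ is decreasing,
$$g_z(y_0-y)-D_{R_z}(y,y_0)\le\frac{g_z^2}{2R_z''(y_0)}\le\frac{g_z^2y_0^{1+\beta_z}}{c_z}.$$
Sum over $z$ and take expectations. ∎

We call the last two terms in the lemma the *penalty* and the *variance term*.

*Proof of the upper bound in Theorem 3(a).* Let $\hat\Phi$ be the empirical version of $\Phi(\theta)=P(X<\theta)$, and put $\Delta=\sup|\hat\Phi-\Phi|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $E\Delta=O(n^{-1/2})$.

For $0\le l\le L=\lceil\frac12\log_2n\rceil$, group the thresholds into level-$l$ cells according to $\lfloor2^l\hat\Phi(\theta)\rfloor$. The thresholds in such a cell fail to agree at $X$ with probability at most $2^{-l}+2\Delta$. Let $F$ contain one threshold from each level-$L$ cell. This costs $O(\sqrt n)$ in expectation.

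Use all cells, restricted to $F$, with $\beta_z=1/2$ and $c_z=2^{-3l/4}\sqrt n$. Let $\mathcal P(x)$ consist of the coarsest cells with constant action at $x$. A level-$l$ cell is used with probability at most $2^{1-l}+2\Delta$.

When $z$ is used, $p_w(z,x)$ is at least the mass of $z$ together with all cells on one side of it. For positive $w_i$ summing to 1,
$$\sum_i\frac{w_i^{3/2}}{w_1+\dots+w_i}\le\sum_i\frac{w_i}{\sqrt{w_1+\dots+w_i}}\le2.$$
So level $l$ contributes $O(2^{-l/4}\sqrt n)$ in expectation to both the penalty and the variance term. The sum over $l$ is $O(\sqrt n)$. ∎

From now on, assume $N\le n^2$.

**Lemma 8.** Let $\mathcal Z$ be a family of sets in which each policy appears at most five times. Give the sets positive weights $a_z$ of total at most $B$, where $B\ge e^2$. Suppose each context $x$ *uses* some disjoint members of $\mathcal Z$ with constant action at $x$, and that $z$ is used with probability at most $a_z$. Let $D(x)$ be the set of policies left uncovered. If
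$$E\sum_{a\in\{0,1\}}\frac{w\{\pi\in D(X):\pi(X)=a\}}{w\{\pi:\pi(X)=a\}}=O(1/\log n)\tag{3}$$
uniformly over $w\in W$, with $0/0=0$, then regret $O(\sqrt{n\log B})$ against $F$ is attainable.

*Proof.* For $z\in\mathcal Z$, take $\beta_z=\beta=1/\log B$ and $c_z=a_z^\beta\sqrt{n/\log B}$. By Hölder's inequality, these sets have penalty at most $5B^\beta\sqrt{n\log B}$, and $B^\beta=e$. By Jensen's inequality, their variance term is at most
$$2\sqrt{n\log B}\;E\max_{z\text{ used}}\Big(\frac{w(z)}{a_z}\Big)^\beta\le2\sqrt{n\log B}\,\Big(\sum_zw(z)\Big)^\beta\le10\sqrt{n\log B}.$$

To cover $D(x)$, add all singletons, with $\beta_z=1/\log n$ and $c_z=\sqrt n/\log n$. Their penalty is $O(\sqrt n)$ because $N\le n^2$. Their variance term is $O(\sqrt n)$ by (3). ∎

We will verify (3) with one inequality. For disjoint nonempty sets $C_1,\dots,C_J\subseteq F$, put
$$\Lambda(C_i)=\frac{w(C_i)}{w(C_1\cup\dots\cup C_i)}+\frac{w(C_i)}{w(C_i\cup\dots\cup C_J)} .$$
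Comparison with an integral gives
$$\sum_i\Lambda(C_i)\le2+2\ln(Nn)=O(\log n).\tag{4}$$

### E.2 Hierarchies

A *hierarchy* is a rooted tree with ordered children whose leaves, all at depth four, are the policies of $F$. We identify a vertex with the set of leaves below it.

A set $U$ of vertices *explains* $x$ if it contains the root, is closed under taking parents, and satisfies the following condition. For each $z\in U$, every child of $z$ outside $U$ has constant action at $x$, and these actions, read in order, change at most once. The *cost* of a hierarchy is the expected size of a smallest set explaining $X$.

**Lemma 9.** Suppose some hierarchy has cost at most $B_0$. Given $\lfloor n/8\rfloor$ independent unlabelled contexts, an algorithm has regret against $F$ of order
$$\sqrt{n\log(B_0+N^2/n+\log n)} .$$

*Proof.* For each hierarchy and each $x$, fix a smallest explaining set. Wherever the action changes, add the first child after the change. Call the result $U(x)$. It still explains $x$ and is at most twice as large. Moreover, adjacent siblings outside $U(x)$ whose parent is in $U(x)$ now have the same action.

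**Choosing the hierarchy.** There are at most $N!\,4^N$ hierarchies, each with at most $5N$ vertices. By Chernoff bounds, with probability $1-1/n$, all events $\{z\in U(X)\}$ satisfy
$$P\le2\hat P+\epsilon\quad\text{and}\quad\hat P\le2P+\epsilon,\qquad\epsilon=O(N\log n/n).$$
Choose the hierarchy with the least empirical mean of $|U(X)|$, and put $a_z=2\hat P(z\in U(X))+\epsilon$. Then $a_z\ge P(z\in U(X))$, and
$$B:=\sum_za_z=O(B_0+N^2\log n/n).$$

**Choosing the sets.** Put $\delta=1/(B\log^2n)$. For a non-leaf $z$, let $b_z$ be $a_z$ plus the weights of its children, so that $\sum_zb_z\le2B$. Call a child *big* if its weight exceeds $\delta b_z$. Cut the other children into *blocks* of adjacent children, each of weight at most $2\delta b_z$. A greedy cut gives $O(1/\delta)$ blocks and big children in all.

Let $\mathcal Z$ consist of the blocks and big children of each $z$, now given weight $b_z$, and of the leaves with their original weights. The total weight is $O(B^2\log^2n)$, and each policy appears at most five times.

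A context $x$ uses the leaves in $U(x)$. For each non-leaf $z\in U(x)$, it also uses the big children outside $U(x)$ and the blocks that contain no child in $U(x)$. Call the other blocks of $z$ *touched*. Each set is used with probability at most its weight. The uncovered policies are those in the children of touched blocks that lie outside $U(x)$.

**Checking (3).** Fix $z\in U(x)$ and an action $a$. Among the children of $z$ outside $U(x)$, those playing $a$ form an initial or a final segment. Suppose it is initial; the other case is symmetric.

Let $C$ be the last block with an uncovered child that plays $a$. Among the blocks up to $C$, let $t$ be the mass of the touched ones and $u$ the mass of the rest. The untouched ones all play $a$, and the uncovered mass playing $a$ is at most $t$. So the contribution of $(z,a)$ to (3) is at most
$$\frac t{t+u}\le\sum_{C'\text{ touched}}\Lambda(C'),$$
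where $\Lambda$ is computed over the blocks of $z$.

Each block is touched with probability at most $2\delta b_z$. By (4), the expected total is $O(\delta B\log n)=O(1/\log n)$. Lemma 8 completes the proof. ∎

### E.3 The class $\Pi_\varphi$

**Lemma 10.** Take $s$ contexts, and suppose that at most $\omega$ of their nodes are pairwise incomparable. Then $\Pi_\varphi$ labels them in at most
$$(\omega+1)\big(1+10s\min\{s,e^{5\varphi(s^4)}\}\big)$$
ways. In particular, its VC dimension is bounded by an absolute constant.

*Proof.* Call these nodes sampled. The labelling by $\theta$ is determined by three things:

- the deepest sampled node $v$ on $\theta$, if there is one;
- which sampled contexts of $v$ contain the next node of $\theta$;
- the position of $\theta$ among the topmost sampled nodes strictly below $v$, or in the whole tree if there is no $v$.

The last item has at most $\omega+1$ values. Suppose $v$ has parameter $q$ and $t$ sampled contexts. If $t\le q^{1/4}$, fewer than $8t$ symbols lie in two or more of them, so the second item has at most $1+9t$ values. Otherwise it has at most $1+tM_q$ values, and $M_q\le\min\{t,e^{5\varphi(t^4)}\}$. Sum over $v$. ∎

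*Proof of the upper bound in Theorem 3(b).* Split the past contexts into four independent samples of size $\lfloor n/8\rfloor$. Each sampling statement below fails with probability $O(1/n)$, which costs $O(1)$ regret.

**Step 1: splitting the contexts.** Put $\eta=1/\log^2n$. Let $H$ be the set of nodes whose subtree has mass at least $\eta$ in the first sample. It is a finite tree with at most $1/\eta$ leaves.

The *exit* of a branch is its first node outside $H$. Subtrees form a VC class, so the subtree of every exit has $P$-mass at most $2\eta$.

We run one learner on the contexts of $H$ and another on the remaining contexts. Each learner treats the other part as a dummy context, on which all policies agree and rewards vanish. Their regrets against any policy add up.

For each part, take $s=\lceil\sqrt n\log n\rceil$ contexts from the second sample, and let $F$ contain one policy for each labelling of those that lie in the part. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), policies that agree on these contexts disagree on a subset of the part of mass $O(\log n/s)$. Replacing $\Pi_\varphi$ by $F$ therefore costs $O(\sqrt n)$. Lemma 10 gives $N\le n^2$.

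**Step 2: contexts outside $H$.** Order the exits from left to right. Using the third sample and the DKW inequality, cut them into $O(1/\eta)$ consecutive groups whose subtrees have total $P$-mass $O(\eta)$ per group. Partition $F$ by the group of the exit, and give each nonempty cell weight 1.

At a context below a given group, the cells to the left play 0 and the cells to the right play 1. Use all of these. Only the cell $C$ of that group is uncovered, and it contributes at most $\Lambda(C)$ to (3). By (4), the expectation is $O(\eta\log n)=O(1/\log n)$. Lemma 8 gives regret $O(\sqrt{n\log\log n})$.

**Step 3: a hierarchy for the contexts in $H$.** Here $\omega\le1/\eta$, so Lemma 10 gives $N\le\sqrt n\,e^{O(\varphi(n))}$. By Lemma 9, applied with the fourth sample, it suffices to exhibit a hierarchy of cost $e^{O(\varphi(n))}$. It may depend on $P$.

Cut $H$ into $O(1/\eta)$ paths, in each of which every node but the last has exactly one child in $H$. At each node, list the contexts $x_1,x_2,\dots$ by decreasing $P$-mass. Group the policies $\theta\in F$ successively by:

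1. the path containing the last node of $\theta$ in $H$, together with the number of leaves of $H$ to the right of which $\theta$ passes;
2. that last node, with the groups ordered by depth;
3. the first context in that node's list that contains the exit of $\theta$;
4. the exit itself.

Policies with the same exit agree on all contexts in $H$. So the groups at level 4 are singletons.

Consider the context $x_i$ of a node $v$. A level-1 group whose path does not contain $v$ has constant action there. In a level-1 group whose path contains $v$, the policies whose last node is above $v$ share one action, and those whose last node is below $v$ share one action.

Let $e_i$ count the policies in $F$ whose exit is a child of $v$ contained both in $x_i$ and in an earlier context. Then $x_i$ is explained by the following vertices:

- the root and all level-1 groups;
- the level-2 groups of $v$, and their level-3 groups for $x_i$;
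- the $e_i$ leaves just counted, and their parents.

There are $O(\eta^{-2})+2e_i$ of these.

**Step 4: bounding the mean of $e_i$.** Let $q$ be the parameter of $v$, and let $P(v)$ be the total mass of its contexts.

If $q\le N^{68}$, then $e_i\le M_q\le e^{O(\varphi(n))}$, by the growth condition on $\varphi$.

Suppose instead that $q>N^{68}$. We split the sum $\sum_iP(x_i)e_i$ into three parts.

- For $i\le q^{1/4}$, Lemma 3(i) gives $e_1+\dots+e_i\le8i$. The masses decrease, so summation by parts bounds these terms by $8P(v)$.
- The terms with $e_i<16$ contribute at most $16P(v)$.
- Any 16 symbols lie together in at most one word, so at most $N^{16}$ contexts have $e_i\ge16$. Those with $i>q^{1/4}$ have $P(x_i)\le q^{-1/4}P(v)$ and $e_i\le N$. They contribute at most $N^{17}q^{-1/4}P(v)\le P(v)$.

Summing over $v$, the cost is $O(\log^4n)+e^{O(\varphi(n))}$. This is $e^{O(\varphi(n))}$, because $\varphi(n)\ge\log\log n$.

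The regret in the epoch is therefore $O(\sqrt{n\varphi(n)})$. Summing over epochs gives $O(\sqrt{T\varphi(T)})$. ∎
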